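# Pricing Feature–Classifier Mismatch in Federated Learning via Generative Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Federated Learning (PFL) must decide what each client may adapt, and when. Wu et al. observed that private classifiers weaken the shared feature extractor, and that aligning features with a shared classifier during training gives a better extractor than fine-tuning afterwards. We study the computational cost of these choices.

Suppose that $N$ clients hold $n$ labeled samples each in $\mathbb R^d$ and share a feature subspace of fixed dimension. Inputs are Gaussian outside this subspace. Inside it, client distributions may differ arbitrarily, subject to a density bound. For every such population we determine, up to logarithms, how much data is needed to learn the subspace. The upper bound is a polynomial-time algorithm that knows the population and requires $N\to\infty$. The computational lower bounds hold for low-degree statistics and, when $n=o(d)$, for statistical-query protocols followed by arbitrary local fine-tuning.

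In these models, training on pooled data is optimal under pure label shift, but under mismatch it can lose an arbitrarily large power of $d$. Methods that ignore class names, as independently initialized private classifiers do, can need the square of the optimal number of clients. For low-degree detection, this squaring holds for general feature families, provided that the label shift is symmetric and pooled unlabeled inputs are uninformative.

## 1 Introduction

In Federated Learning (FL) [1], a server trains a model from updates computed on separate client datasets. When the datasets differ, PFL gives each client its own version of the model, usually on top of a shared feature extractor.

Three strategies are common. Clients can keep private classifiers [2, 3]. They can train one global model and fine-tune it afterwards [4]. Or, as in FedPFT [5], they can share the classifier and use personalized prompts to align their features with it during training.

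Wu et al. [5] compared the resulting extractors with linear probes. On their CIFAR-10 benchmark, private classifiers were worse than global training, and alignment was better. They attributed the second gap to feature–classifier mismatch and left the cause of the first open. This raises a basic question: **how much data does each strategy need to learn the shared features efficiently, and what is the best that any strategy can do?**

We answer this question for Gaussian multi-index models, a standard setting for nonlinear feature learning, within two standard restricted models of computation. Table 1 shows the outcome.

| Strategy | General population $G$ | Label shift | Label shift and mismatch |
|---|---|---|---|
| Private classifiers (class-blind methods) | $M_n(G^{\rm sym})$ | $d^3/n$ | $d^3/n$ |
| Pooled training, then fine-tuning | $M_1(G)$ | $d^{3/2}$ | $d^2$ |
| Alignment allowed during training | $M_n(G)$ | $d^{3/2}$ | $d^{3/2}$ |

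*Table 1. Total sample thresholds, up to logarithms, for $2\le n=o(d)$. The quantity $M_n$ is defined in (2). The last two columns are instances of Corollaries 2 and 3.*

The mechanism is a count of pairs. A feature that first appears in moments of order $k$ needs about $d^k$ pairs of samples whose labels can be compared. A shared classifier compares all $(Nn)^2$ pairs, provided that the clients are aligned. Private classifiers compare only the $Nn^2$ pairs inside clients. Without alignment, the signals of different clients may cancel, and training must wait for a moment of higher order.

Our contributions are the following.

- We give one formula for the sample threshold of every population in the model, with an algorithm and matching lower bounds (Theorem 1).
- We use the formula to compare the strategies. In particular, we prove polynomial separations in the order observed by Wu et al. The lower bounds do not depend on the architecture (Corollaries 1–4).
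- We prove the squaring law for low-degree detection without any Gaussian assumption, under symmetric label shift with uninformative pooled inputs (Theorem 2).

## 2 Related Work

**Shared linear representations** have a developed statistical theory [3, 6, 7, 8]. Products of two independent estimates from one task are used in [7, 9], and our private move is a higher-order version of that device. Aliakbarpour et al. [10] study how few samples per task suffice. In contrast, our gaps concern efficient learning of features that first moments do not reveal.

**Analyses of fine-tuning and multi-task training** show that fine-tuned global models are competitive in linear settings [11, 12], and that adapting task heads can make a two-layer network learn features [13]. Bairaktari et al. [14] prove hardness of multi-task learning for a constructed concept class. These works do not give a threshold for general client populations.

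**Exponents for feature learning** begin with the information exponent [15] and the generative exponent [16]. The closest work is that of Damian, Lee and Bruna [17]. They show that a single multi-index distribution needs $d^{\max(1,k/2)}$ samples, where $k$ is its generative leap exponent. We borrow their conditioning on learned directions and their products of flattened Hermite tensors. Our formula reduces to theirs for identical clients, where their algorithm has the advantage of not knowing the link. What is new here is the separation into local, aligned and pooled exponents, their trade-off with $n$, and the squaring law.

**Restricted models of computation.** We use the average-correlation method for statistical queries [18] with hidden directions [19]. Queries on several samples were studied in [20], and degree counted in samples in [21].

## 3 Methodology

### 3.1 Problem Formulation

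Fix a feature dimension $r$ and a number of classes $C$. Let $\gamma$ denote the standard Gaussian measure. A *client type* $\theta$ is a law of $(z,y)\in\mathbb R^r\times[C]$. A *population* $G$ is a distribution over types, and it does not depend on $d$.

**Assumption 1 (Bounded density).** Under every type, $z$ has density at most $R$ with respect to $\gamma$.

The unknown extractor is a matrix $W\in\mathbb R^{d\times r}$ with orthonormal columns. Each of $N$ clients independently draws a type from $G$ and then $n$ independent pairs $(z,y)$ from that type. It observes
$$(x,y),\qquad x=Wz+(I-WW^\top)g,$$
with a fresh $g\sim\mathcal N(0,I_d)$ for each sample. The model allows label shift, client-specific rotations of the features, and client-specific labeling rules.

An estimate $\hat W$ has $r$ orthonormal columns. It *recovers* $W$ if $\|\hat W\hat W^\top-WW^\top\|\to0$ in probability as $d\to\infty$. It *misses a feature* if the smallest singular value of $\hat W^\top W$ tends to $0$ in probability.

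### 3.2 Local, Aligned and Pooled Exponents

Let $H_j(x)=(-1)^j(j!)^{-1/2}e^{|x|^2/2}\nabla^je^{-|x|^2/2}$ be the normalized Hermite tensor.

Let $S\subsetneq\mathbb R^r$ be a subspace, thought of as the features already learned. For sample $a$ of one client, write $z_a=s_a+v_a$ with $s_a\in S$ and $v_a\in S^\perp$, and put $\xi_a=(s_a,y_a)$. With $H_j$ taken on $S^\perp$, define
$$
\begin{aligned}
k(S)&=\min\{j\ge1:\ \mathbb E[H_j(v_1)\mid\theta,\xi_1]\not\equiv0\},\\
\kappa_n(S)&=\min\{j\ge1:\ \mathbb E[H_j(v_1)\mid\xi_1,\dots,\xi_n]\not\equiv0\}.
\end{aligned}\tag{1}
$$
An empty minimum is $\infty$.

The *local exponent* $k$ assumes that the type is known. The *pooled exponent* $\kappa_1$ ignores which client a sample came from. The *aligned exponent* $\kappa_n$ lets a client infer its type from its labels and the features learned so far. By the tower rule, $k\le\kappa_{n+1}\le\kappa_n\le\kappa_1$. Set
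$$Q_n(G)=\sup_{S\subsetneq\mathbb R^r}\min\Big\{d^{\kappa_n(S)/2},\ \frac{d^{k(S)}}{n-1}\Big\},\qquad M_n(G)=d+Q_n(G),\tag{2}$$
where division by zero gives $\infty$.

### 3.3 Models of Computation

**Aggregation protocols.** An *$(n,N)$-protocol* adaptively chooses functions $h$ of one client's $n$ samples, with values in $[0,1]$. For each, an oracle returns $p=\mathbb Eh$ up to an error of
$$\max\{1/N,\sqrt{p(1-p)/N}\}.$$
This is the statistical-query oracle of [18], with the precision of an average over $N$ clients. A query can be a rescaled coordinate of any bounded model update. Local computation is unrestricted. Client state is allowed, since it can be recomputed from the data and past broadcasts, and private randomness can be averaged into $h$.

We consider three restrictions.

- *Pooled training* is a $(1,Nn)$-protocol. This models gradient methods on the pooled loss.
- *Stateless training with $b$ samples per round* is a $(b,Nn/b)$-protocol. This models one-pass FedAvg whose local steps read $b$ samples in each round.
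- A *class-blind* protocol uses queries that are unchanged when the client renames its classes.

Suppose the loss treats classes symmetrically and each private classifier starts at zero, or from its own class-exchangeable random initialization. Renaming the classes then only permutes the rows of the classifier. The law of the extractor updates is unchanged, so the method is class-blind. We write $G^{\rm sym}$ for the population obtained by renaming each client's classes uniformly at random.

**Low-degree statistics.** A statistic has *degree at most $D$* if it is a sum of square-integrable terms, each depending on at most $D$ inputs and on any number of labels. For a null law $P_0$ and an alternative $P_1$, let
$$\mathrm{Adv}_D=\sup_F\ \mathbb E_1F\big/\sqrt{\mathbb E_0F^2},$$
where $F$ ranges over nonzero statistics of degree at most $D$. Constants give the value $1$. A bounded advantage is the usual low-degree evidence of hardness.

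### 3.4 Alternating Alignment and Feature Learning

For a width $\ell$, define
$$\Psi(s,y)=e^{-|s|^2/2}\big(s^{\otimes i}/\sqrt{i!}\big)_{0\le i\le\ell}\otimes e_y .$$
We view a tensor as a matrix whose rows are indexed by its first index. There are two kinds of *moves* from a subspace $S$.

**Shared move.** Its order $j$ is a finite value of the sequence $\kappa_1(S),\kappa_2(S),\dots$, and $b$ is the first index with that value. Its cost is $d^{j/2}$ and its signal is
$$\Gamma=ZZ^\top,\qquad Z=\mathbb E[H_j(v_1)\otimes\Psi(\xi_1)\otimes\dots\otimes\Psi(\xi_b)].$$

**Private move.** Its order is $j=k(S)<\infty$. Its cost is $d^j/(n-1)$ and its signal is
$$\Gamma=\mathbb E[Z_\theta Z_\theta^\top],\qquad Z_\theta=\mathbb E[H_j(v_1)\otimes\Psi(\xi_1)\mid\theta].$$

For each move, fix a width for which $\Gamma\ne0$ (Lemma 1). The move leads to $S\oplus\operatorname{range}\Gamma$. Each subspace has finitely many moves, and each move raises the dimension. Hence only finitely many moves are reachable from $\{0\}$. Their orders, widths and signals depend only on $G$.

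**Algorithm 1.** Start with $S=\{0\}$ and an empty extractor $\hat E$. Until $S=\mathbb R^r$, repeat the following steps with two fresh groups of $\lfloor N/(2r)\rfloor$ clients.

1. The server picks the cheapest move, allowing shared moves only if $b\le n$, and broadcasts $\hat E$.
2. For each sample, a client forms $X=\big((I-\hat E\hat E^\top)^{\otimes j}H_j(x)\big)\otimes\Psi(\hat E^\top x,y)$.
3. In a shared move, client $i$ first computes its prompt $p_i=\bigotimes_{a=2}^b\Psi(\hat E^\top x_{ia},y_{ia})$. It uploads the average of $X\otimes p_i$ over its other samples. The server averages the two groups into $A$ and $B$, and sets $\hat\Gamma=BA^\top$.
4. In a private move, client $i$ averages $X$ over two disjoint sets of $\lfloor n/2\rfloor$ samples to get $A_i$ and $B_i$. It uploads $B_iA_i^\top$, and $\hat\Gamma$ is the average upload.
5. The server appends the top $\operatorname{rank}\Gamma$ eigenvectors of $\hat\Gamma+\hat\Gamma^\top$ to $\hat E$, and updates $S$.

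The output is $\hat W=\hat E$.

To interpret the moves, consider a bilinear objective $u^\top AV$ with extractor direction $u$ and classifier $V$. The gradient in $V$ is $A^\top u$. With that classifier, the gradient in $u$ on fresh data is $BA^\top u$. A shared move averages the classifier across clients between these two steps, and a private move does not.

## 4 Main Results

All proofs are in Appendix B.

### 4.1 The Sample Threshold

The *$S$-null* is the law of the data after every $v_a$ is replaced by independent standard Gaussian noise. In the lower bounds, $W$ is uniformly random.

**Theorem 1.** Let $G$ satisfy Assumption 1 and fix $\alpha>0$. There is a constant $c$ such that the following hold as $d\to\infty$, for all $n,N\ge1$ with $Nn\le d^\alpha$.

(a) If $N\to\infty$ and $Nn\ge M_n(G)\log^cd$, then Algorithm 1 recovers every $W$ in polynomial time.

(b) Let $Nn\le Q_n(G)/\log^cd$ and $n=o(d)$. For a suitable valid oracle, every $(n,N)$-protocol with at most $d^{\log d}$ queries misses a feature. This remains true after arbitrary fine-tuning on $o(d)$ samples of a client.

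(c) Let $Nn\le Q_n(G)/\log^cd$ and $D\le\log^2d$. For some $S\subsetneq\mathbb R^r$, the advantage against the $S$-null satisfies $\mathrm{Adv}_D\to1$, even when the restriction of $W$ to $S$ is known.

(d) If $Nn=o(d)$, every estimator computed from the data misses a feature.

We call $M$ a *threshold* if recovery is possible above $M\operatorname{polylog}d$, while failure as in (b) or (d) holds below $M/\operatorname{polylog}d$.

### 4.2 Comparison of Personalization Strategies

Throughout this subsection, $2\le n=o(d)$, $N\to\infty$, and $N$ is at most polynomial in $d$.

**Corollary 1 (Three strategies).** The threshold is $M_1(G)$ for pooled training, $M_n(G^{\rm sym})$ for class-blind methods, and $M_n(G)$ without restriction. Stateless training with $b\le n$ samples per round fails below $M_b(G)/\operatorname{polylog}d$.

**Corollary 2 (Label shift).** Suppose that all types have the same class-conditional laws. Then $M_1(G)\asymp M_n(G)$.

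Suppose also that $r=1$, that $k=k(\{0\})$ is finite and at least $2$, that the law of the class proportions is permutation invariant, and that the class-conditional laws average to $\gamma$. Then
$$M_n(G)\asymp d^{k/2},\qquad M_n(G^{\rm sym})\asymp d^k/n .$$

*Under label shift, pooled training already learns the extractor at the optimal rate.* This is a precise form of the hypothesis of Wu et al. that the global extractor is strong. The symmetry condition holds for symmetric Dirichlet and pathological partitions. In the second statement, a shared classifier needs about $d^{k/2}/n$ clients, and class-blind methods need the square of that number.

**Corollary 3 (Mismatch).** Let $k\ge3$ be odd, $k'>k$ even, and $m\ge2$ even. There is a binary population with $r=1$, in which clients differ only in their class proportions and in the sign of the feature, such that for $n\ge m$
$$M_n(G)\asymp d^{k/2},\qquad M_1(G)\asymp d^{k'/2},\qquad M_n(G^{\rm sym})\asymp d^k/n .$$
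Moreover, $M_b(G)\asymp\min\{d^{k'/2},d^k\}$ for $2\le b<m$. The optimal rate is attained by one shared move with prompts of constant size.

The choice $(k,k',m)=(3,4,2)$ gives the last column of Table 1. Increasing $k'$ makes the loss of pooled training an arbitrarily large power of $d$. Increasing $m$ separates persistent prompts from stateless training with any fixed number of samples per round.

**Corollary 4 (A square is the worst case).** For every population satisfying Assumption 1,
$$Q_n(G^{\rm sym})\le\frac{M_n(G)^2}{n-1},\qquad Q_2(G)\le M_n(G)^2 .$$

Thus the unbounded loss of pooled training disappears once a method can examine two samples of one client together.

### 4.3 The Squaring Law for General Features

We now drop the Gaussian model. Let $\nu$ be any probability measure on inputs, and let a hidden extractor $\phi$ have any prior. Class $c$ has density $1+f_{\phi,c}$ with respect to $\nu$. We assume that the $f_{\phi,c}$ are uniformly bounded in $L^2(\nu)$ and that $\sum_cf_{\phi,c}=0$, so that a pooled unlabeled input has law $\nu$.

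Each client independently draws class proportions from a permutation-invariant law, and then $n$ independent samples. Under the null, the labels have the same law and the inputs are independent draws from $\nu$. For independent $\phi,\phi'$ and even $D\ge2$, put
$$\omega=\frac1C\sum_c\langle f_{\phi,c},f_{\phi',c}\rangle_\nu,\qquad\lambda=(\mathbb E\,\omega^D)^{1/D},\qquad N_0=\frac1{n\lambda}.$$
Let $\mathrm{Adv}^{\rm blind}_D$ be the advantage over statistics that are unchanged when any one client renames its classes.

**Theorem 2.** If $n\ge2$, $N\ge D$ and $N_0\ge C$, then
$$\Big(\frac{N}{DN_0}\Big)^{D}\le\mathrm{Adv}_D^2\le e^{CN/N_0},\qquad
\Big(\frac{N}{2C^2DN_0^2}\Big)^{D/2}\le(\mathrm{Adv}^{\rm blind}_D)^2\le e^{C^2N/N_0^2}.$$

Up to factors polynomial in $C$ and $D$, the advantage becomes large at $N_0$ clients when class names are shared, and at $N_0^2$ clients when they are not.

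## 5 Conclusion

In Gaussian multi-index models, the cost of federated feature learning is governed by two exponents at each stage. One describes the signal available to a single client, and the other describes what survives aggregation after alignment. Within the computational models studied here, choosing between prompt-based sharing and private classifiers at each stage is optimal up to logarithms. Class-blind training can square the number of clients, and pooled training can lose an arbitrary power of the dimension.

## A Limitations and Future Work

The computational lower bounds apply to the two models of Section 3.3, not to all polynomial-time algorithms. The low-degree statements concern detection. Algorithm 1 is analyzed on sampled data rather than against an adversarial oracle. It knows $G$ and uses tensor features, so we give no guarantee for the attention module of FedPFT.

The pooled lower bound does not cover FedAvg rounds that read a whole local dataset, because local steps can then align implicitly. Private classifiers that retain a common random initialization need not be class-blind. The population in Corollary 3 is constructed. Finally, Corollary 2 shows that exponents in this model cannot explain the gain from alignment that Wu et al. measured under pure label shift.

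## B Theoretical Analysis

### B.1 Problem Setup

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Put $\beta=RC$ and $c_0=1/(4r^2)$, and let $d$ be large. By Assumption 1, under every type, $x$ and each of its orthogonal projections have density at most $R$ with respect to $\gamma$.

For the lower bounds, fix $S$ and condition on the restriction of $W$ to $S$. The rest of $W$ is a uniformly random isometry $U:S^\perp\to(WS)^\perp$. Let $\mathcal L_U$ be the likelihood ratio of one client's data against the $S$-null, and let $\mathbb E_0$ denote expectation under that null. For an independent copy $U'$, write $\rho=\|U^\top U'\|$.

### B.2 Propositions

We use the following standard facts.

**Proposition 1 (Hermite tensors [22]).** Hermite tensors of different orders are orthogonal, and their entries span $L^2(\gamma)$. Moreover:

(i) $\mathbb E_\gamma\langle H_j,T\rangle^2\le\|T\|_F^2$, with equality for symmetric $T$.

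(ii) For an isometry $U$, we have $(U^\top)^{\otimes j}H_j(x)=H_j(U^\top x)$ and $\mathbb E_gH_j(Uv+(I-UU^\top)g)=U^{\otimes j}H_j(v)$.

(iii) If $F\in L^2(\gamma)$ has no Hermite component of order below $j$, then for isometries $U,U'$,
$$|\mathbb E_\gamma F(U^\top x)F(U'^\top x)|\le\|U^\top U'\|^j\|F\|_2^2.$$

(iv) A Hilbert-valued polynomial $P$ of degree $j$ satisfies $\|P\|_{L^p(\gamma)}\le(p-1)^{j/2}\|P\|_{L^2(\gamma)}$ for $p\ge2$.

By (i) and Cauchy–Schwarz, if $x$ has density at most $R$ and $t$ is any real random variable, then
$$\|\mathbb E[tH_j(x)]\|_F^2\le R\,\mathbb Et^2.\tag{3}$$

**Proposition 2 (Independent sums).** For independent centered $d_1\times d_2$ matrices $Y_a$ [23],
$$\mathbb E\Big\|\sum Y_a\Big\|^2\le O(\log^2(d_1+d_2))\Big(\Big\|\sum\mathbb EY_aY_a^\top\Big\|+\Big\|\sum\mathbb EY_a^\top Y_a\Big\|+\mathbb E\max_a\|Y_a\|^2\Big).$$
For independent centered Hilbert-valued $Y_a$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum Y_a\|_{L^p}^2\le O(p)\sum\|Y_a\|_{L^p}^2$.

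**Proposition 3 (Random directions).** For a fixed $V$ with at most $r$ orthonormal columns,
$$\Pr(\|V^\top U\|>u)\le2r^2e^{-c_0du^2}.$$
This follows by applying the spherical cap bound to each entry. In particular, $\mathbb Ee^{c_0d\rho^2/2}=O(1)$ and $\|\rho\|_{L^p}=O(\sqrt{p/d})$ for $p\ge1$.

### B.3 Lemmas

**Lemma 1 (Every move has a signal).** The map $\Psi$ has norm at most $1$ and is $1$-Lipschitz in $s$. The signal $\Gamma$ of a move does not depend on the orthonormal basis of $S$, and it is nonzero for large $\ell$.

*Proof.* For $\ell=\infty$ we have $\langle\Psi(s,y),\Psi(s',y)\rangle=e^{-|s-s'|^2/2}$. This gives the first two claims, and truncation preserves them. A change of basis acts orthogonally on $\Psi$, so it leaves $\Gamma$ unchanged.

Suppose that $Z=0$ for every $\ell$. Each entry $h$ of $H_j(v_1)$ defines a finite signed measure
$$\mu(\mathcal A)=\mathbb E[h\,\mathbf 1\{(\xi_1,\dots,\xi_b)\in\mathcal A\}].$$
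For each pattern of labels, all moments of $e^{-\sum_a|s_a|^2/2}\mu$ vanish. Its Fourier transform is entire, so $\mu=0$. This contradicts $j=\kappa_b(S)$.

For a private move, the same argument shows that, on a set of types of positive probability, $Z_\theta\neq0$ for some $\ell$. Since there are countably many widths, one width works with positive probability. ∎

**Lemma 2 (Counting pairs).** Let $(x_{ia},t_{ia})$, for $i\le J$ and $a\le2q$, be independent. Assume that $|t_{ia}|\le1$ and that $x_{ia}\in\mathbb R^d$ has density at most $R$ with respect to $\gamma$. Let $A_i$ and $B_i$ be the averages of $t_{ia}H_j(x_{ia})$ over $a\le q$ and over $a>q$. If $d\le Jq\le d^{O(1)}$, then
$$\mathbb E\Big\|\frac1J\sum_i\big(B_iA_i^\top-\mathbb EB_i\,\mathbb EA_i^\top\big)\Big\|^2\lesssim\frac{d^j}{Jq^2}+\frac d{Jq},$$
where $\lesssim$ hides a power of $\log d$.

*Proof.* Let $Y=tH_j(x)-\mathbb E[tH_j(x)]$ be one centered summand, a $d\times d^{j-1}$ matrix. Proposition 1(i) gives $\mathbb E\langle Y,T\rangle^2\le R\|T\|_F^2$. Summing over coordinates, for a unit vector $u$, a vector $w$ and a $d\times d^{j-1}$ matrix $F$,
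$$\mathbb E|Y^\top u|^2\le Rd^{j-1},\qquad\mathbb E|Yw|^2\le Rd|w|^2,\qquad\mathbb E|FY^\top u|^2\le R\|F\|_F^2.\tag{4}$$
Take $p=\log d$. By Proposition 1(i) and (iv), the squared $L^p$ norms of $\|Y\|_F$ and $\|YF^\top\|_F$ are $\lesssim d^j$ and $\lesssim d\|F\|_F^2$. The maximum of $d^{O(1)}$ variables has $L^2$ norm at most a constant times their largest $L^p$ norm.

Apply Proposition 2 to the centered version of the block row $\mathbf A=[A_1\cdots A_J]$. By (4), its two variance terms are at most $RJd^{j-1}/q$ and $Rd/q$. Its maximum term is $\lesssim d^j/q^2$. Also $\|\mathbb E\mathbf A\|^2\le RJ$ by (3). Using $d\le Jq$, and then the Hilbert-valued inequality, we obtain
$$\mathbb E\|\mathbf A\|^2\lesssim J(d^{j-1}/q+1),\qquad\mathbb E\max_i\|A_i\|_F^2\lesssim d^j/q+1.\tag{5}$$

Now fix $\mathbf F=[F_1\cdots F_J]$ and consider $\sum_i(B_i-\mathbb EB_i)F_i^\top$. By (4) and $\|\mathbf F\|_F^2\le d\|\mathbf F\|^2$, both variance terms are at most $Rd\|\mathbf F\|^2/q$. Hence
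$$\mathbb E\Big\|\sum_i(B_i-\mathbb EB_i)F_i^\top\Big\|^2\lesssim\frac{d\|\mathbf F\|^2}q+\frac{d\max_i\|F_i\|_F^2}{q^2}.\tag{6}$$

The sum in the lemma equals
$$\sum_i(B_i-\mathbb EB_i)A_i^\top+\sum_i\mathbb EB_i\,(A_i-\mathbb EA_i)^\top .$$
For the first part, condition on $\mathbf A$ and combine (5) with (6). Since $d\le Jq$, its mean square norm is $\lesssim Jd^j/q^2+Jd/q$. For the second, transpose and use (6) with the halves exchanged and $F_i=\mathbb EB_i$. By (3), this gives $\lesssim Jd/q$. Dividing by $J^2$ completes the proof. ∎

**Lemma 3 (Correlation of two extractors).** We have $\mathbb E_0\mathcal L_U^2\le\beta^n$. There is a decomposition $\mathcal L_U=\sum_{I\subseteq[n]}F_{I,U}$ with $F_{\emptyset,U}=1$ and the following properties. Given $\xi_1,\dots,\xi_n$, the term $F_{I,U}$ depends only on the inputs in $I$ and is centered in each of them under the null. For nonempty $I$,
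$$|\mathbb E_0F_{I,U}F_{I,U'}|\le\begin{cases}\beta\rho^{\kappa_n(S)},&|I|=1,\\(\beta\rho^{k(S)})^{|I|},&|I|\ge2.\end{cases}\tag{7}$$
If the relevant exponent is infinite, the left side is zero.

*Proof.* Let $q_\theta(s,v,y)\le R$ be the density of type $\theta$, and let $q_\theta(s,y)$ be its marginal. The conditional density of $v$ is $L_\theta(v\mid s,y)=q_\theta(s,v,y)/q_\theta(s,y)$. It satisfies
$$\mathbb E\big[\|L_\theta(\cdot\mid\xi_1)\|_2^2\mid\theta\big]=\sum_y\iint\frac{q_\theta(s,v,y)^2}{q_\theta(s,y)}\,d\gamma(v)\,d\gamma(s)\le RC=\beta.\tag{8}$$
The variables $\theta,\xi_1,\dots,\xi_n$ have the same law under both hypotheses. Therefore
$$\mathcal L_U=\mathbb E_{\theta\mid\xi_1,\dots,\xi_n}\prod_aL_\theta(U^\top x_a\mid\xi_a).$$
Expand the product by defining
$$F_{I,U}=\mathbb E_{\theta\mid\xi_1,\dots,\xi_n}\prod_{a\in I}\big(L_\theta(U^\top x_a\mid\xi_a)-1\big).$$
The $\xi_a$ are independent given $\theta$. Jensen's inequality and (8) thus give $\mathbb E_0\mathcal L_U^2\le\beta^n$ and $\mathbb E_0F_{I,U}^2\le\beta^{|I|}$.

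By (1), each factor $L_\theta-1$ has no Hermite component of order below $k(S)$. So $F_{I,U}$ has none of total order below $k(S)|I|$. For $I=\{a\}$, its coefficients of order $j\geq 1$ are $\mathbb E[H_j(v_a)\mid\xi_1,\dots,\xi_n]$, which vanish below $\kappa_n(S)$. Apply Proposition 1(iii) to block-diagonal copies of $U$ and $U'$, and average over the $\xi_a$. ∎

**Lemma 4 (Few samples do not reveal $U$).** If $\hat W$ is computed from a total of $n'=o(d)$ samples, then $\|\hat W^\top U\|\to0$ in probability.

*Proof.* By Lemma 3 and independence across clients, the likelihood ratio of the samples has second moment at most $\beta^{n'}$. Under the null, $\hat W$ is independent of $U$. Cauchy–Schwarz and Proposition 3 give
$$\Pr(\|\hat W^\top U\|>\varepsilon)^2\le2r^2\beta^{n'}e^{-c_0d\varepsilon^2}\to0.\qquad∎$$

### B.4 Proofs of the Theorems and Corollaries

**Proof of Theorem 1(a).** We show by induction over the stages that the range of $\hat E$ converges to $WS$. All constants are uniform, because only finitely many moves are reachable.

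Condition on the earlier stages. Choose an orthonormal basis $E$ of $WS$ such that $\eta=\|\hat E-E\|_F\to0$ in probability. By (2), the chosen move has cost at most $Q_n(G)\le Nn/\log^cd$.

*Sampling error.* Condition also on the types and, in a shared move, on the samples used for prompts. The remaining samples are independent. The matrix $\hat\Gamma$ is a sum over the boundedly many coordinates of $\Psi\otimes p_i$, or of $\Psi$. Lemma 2 applies to each summand, on the orthogonal complement of $\hat E$.

In a shared move, $J=1$ and $q\asymp Nn$, because $n-b+1\ge n/b$. The mean square error is
$$\lesssim d^j/(Nn)^2+d/(Nn).$$
In a private move, $J\asymp N$ and $q\asymp n$. The mean square error is
$$\lesssim d^j/(Nn^2)+d/(Nn).$$
In either case the bound tends to zero when $c$ is large.

*Error from types and prompts.* Consider the conditional means of $A$ and $B$ in a shared move, and of $\hat\Gamma$ in a private move. Each is an average of $\Omega(N)$ i.i.d. matrices, whose Frobenius norms are bounded by (3). Each therefore differs from its expectation by $O(N^{-1/2})$ in probability.

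*Error from the current extractor.* Replacing $\hat E$ by $E$ changes $(I-\hat E\hat E^\top)^{\otimes j}$ by $O(\eta)$ in operator norm. Under every type, $\mathbb E|(\hat E-E)^\top x|^2\le R\eta^2$. By Lemma 1, the weights $\Psi$ and $\Psi\otimes p_i$ change by $O(\eta)$ in $L^2$. By (3), the expectations above change by $O(\eta)$. When $\hat E=E$, Proposition 1(ii) shows that the resulting matrix is exactly $W\Gamma W^\top$.

Together, these give $\|\hat\Gamma-W\Gamma W^\top\|\to0$ in probability. The positive eigenvalues of $\Gamma$ do not depend on $d$. By the Davis–Kahan theorem, the span of the appended eigenvectors converges to $W\operatorname{range}\Gamma$. With probability tending to one they have nonzero eigenvalues, and so they are orthogonal to $\hat E$. This completes the induction.

There are at most $r$ stages, and every tensor has bounded order. The running time is therefore polynomial. ∎

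**Proof of Theorem 1(b) and (c).** Choose $S$ for which both terms of the minimum in (2) are at least $Nn\log^cd$. Put
$$j_0=\lceil2\alpha\rceil+2,\qquad\kappa=\min\{\kappa_n(S),j_0\},\qquad k=\min\{k(S),j_0\}.$$
Since $\rho\le1$, the bound (7) holds with these capped exponents. Let $\Lambda=\log^3d$, $t=\sqrt{\Lambda/d}$, and
$$\Delta(u)=n\beta u^\kappa+\sum_{i=2}^n\binom ni(\beta u^k)^i .$$
Terms with different index sets in Lemma 3 are orthogonal, so $|\mathbb E_0\mathcal L_U\mathcal L_{U'}-1|\le\Delta(\rho)$.

We claim that, for $c>3j_0$,
$$N\Delta(t)\to0.\tag{9}$$
If $\kappa=j_0$, then $Nnt^\kappa\to0$ because $Nn\le d^\alpha$. Otherwise $Nnt^\kappa\le\Lambda^{j_0}/\log^cd\to0$. For $n\ge2$, the same two cases give $Nn^2t^{2k}\to0$. The sum in $\Delta(t)$ is at most $(n\beta t^k)^2e^{n\beta t^k}$, and it is empty for $n=1$. This proves (9).

*Part (c).* The likelihood ratio of all the data is $\mathbb E_U\prod_i\mathcal L_U^{(i)}$. Expand each factor by Lemma 3. A statistic of degree at most $D$ is orthogonal to every term that involves more than $D$ inputs. Hence
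$$\mathrm{Adv}_D^2\le\sum_{|I_1|+\dots+|I_N|\le D}\mathbb E_{U,U'}\prod_i\mathbb E_0F_{I_i,U}F_{I_i,U'} .$$
After applying (7), each term contains a power $\rho^p$ with $p\le j_0D$. By Proposition 3, $\mathbb E\rho^p\le t^p$ for all such $p$. Therefore
$$1\le\mathrm{Adv}_D^2\le(1+\Delta(t))^N\to1.$$

*Part (b).* First we show that $\Delta(\rho)=O(e^{c_0d\rho^2/4})$. We have $\Delta(\rho)\le e^{n\beta\rho^k}$. If $k\ge2$, the claim follows from $n=o(d)$. If $k=1$, the choice of $S$ forces $n^2\le2d$, and then $n\beta\rho\le2\beta^2/c_0+c_0d\rho^2/4$.

Cauchy–Schwarz and Proposition 3 now give
$$\mathbb E[\Delta(\rho)\mathbf 1\{\rho>t\}]=O(e^{-c_0\Lambda/2}).$$
Let $\mathcal E$ be any set of isometries of probability at least $\delta=e^{-c_0\Lambda/8}$. By (9),
$$\mathbb E_0\big(\mathbb E[\mathcal L_U\mid U\in\mathcal E]-1\big)^2\le\Delta(t)+O(\delta^{-2}e^{-c_0\Lambda/2})=o(1/N).\tag{10}$$

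Fix a query, with mean $p_U$ under $U$ and mean $p_0$ under the null. Suppose that $p_0$ is not a valid answer, and let $\epsilon=|p_U-p_0|$. Then $\epsilon>1/N$ and $N\epsilon^2>p_U(1-p_U)$. Consequently
$$p_0(1-p_0)\le p_U(1-p_U)+\epsilon<2N\epsilon^2 .$$
Let $\mathcal E$ be the set of such $U$ with $p_U>p_0$. If it had probability at least $\delta$, the average of $p_U-p_0$ over it would exceed $\sqrt{p_0(1-p_0)/(2N)}$. The query has null variance at most $p_0(1-p_0)$, so this contradicts (10) by Cauchy–Schwarz. The case $p_U<p_0$ is the same. Thus $p_0$ is valid except with probability $2\delta$.

Let the oracle answer $p_0$ whenever that is valid, and $p_U$ otherwise. Fix the protocol's randomness. Except with probability $2\delta\,d^{\log d}=o(1)$, the transcript is the one produced by null answers, which does not depend on $U$. With that transcript, the fine-tuned output is a fixed function of $o(d)$ samples. Lemma 4 gives $\|\hat W^\top U\|\to0$, so a feature is missed. ∎

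**Proof of Theorem 1(d).** Apply Lemma 4 with $S=\{0\}$. ∎

**Proof of Corollary 1.** The unrestricted case is Theorem 1. For the pooled and stateless lower bounds, apply part (b) with parameters $(1,Nn)$ and $(b,Nn/b)$, together with part (d).

The proof of (a) uses only that each chosen move has cost at most $Nn/\log^cd$. Restricting it to shared moves with $b=1$, which have no prompts, gives the pooled upper bound.

A class-blind query has the same mean under $G$ and $G^{\rm sym}$. The transcript argument in (b) therefore applies with $G^{\rm sym}$, and Lemma 4 applies to the fine-tuning data from $G$. Conversely, let each client rename its classes by a secret uniform permutation, and run Algorithm 1 for $G^{\rm sym}$. This method is class-blind. ∎

**Proof of Corollary 2.** The law of $v_1$ given $\xi_1$ does not depend on $\theta$. Hence $k(S)=\kappa_n(S)=\kappa_1(S)$ for every $S$. If $k(S)\ge2$, the first term of the minimum in (2) is the smaller one. If $k(S)=1$, the minimum is at most $d$. This proves $M_1\asymp M_n$.

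Under $G^{\rm sym}$, the observed labels are $\sigma(y_a)$ for a uniform permutation $\sigma$. By permutation invariance, they are independent of $\sigma$. Given them, the true class of the first sample is uniform, so $z_1$ is standard Gaussian. Thus $\kappa_n(\{0\})=\infty$ for $G^{\rm sym}$. Renaming does not change $k$, and the claim follows from (2). ∎

**Proof of Corollary 3.** Let $P_j$ be the Legendre polynomial of degree $j$, and put
$$f_j(z)=P_j(z)\,e^{(z^2-1)/2}\,\mathbf 1\{|z|\le1\}.$$
Then $|f_j|\le1$, the function $f_j$ has the parity of $j$, and its first nonzero Hermite coefficient has order $j$. Let $f=(f_k+f_{k'})/2$, with Hermite coefficients $\hat f(j)$.

A client draws $\pi$ uniformly from $[0,1]$, and a sign $o$ with $\mathbb E[o\mid\pi]=P_m(2\pi-1)$. Its labels lie in $\{\pm1\}$, with $\Pr(y=1)=\pi$. Given $y$, the feature has density $1+yf(oz)$ with respect to $\gamma$. Assumption 1 holds with $R=2$, and the local exponent is $k$. For $j\ge1$,
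$$\mathbb E[H_j(z_1)\mid y_1,\dots,y_b]=y_1\,\hat f(j)\,\mathbb E[o^j\mid y_1,\dots,y_b].$$

The first nonzero term of even order has $j=k'$. For odd $j$, suppose that $i$ of the labels are positive. The last factor is then a positive multiple of
$$\int_0^1P_m(2\pi-1)\,\pi^i(1-\pi)^{b-i}\,d\pi .$$
This vanishes for all $i$ when $b<m$. It is nonzero for some $i$ when $b\ge m$, because the functions $\pi^i(1-\pi)^{b-i}$ span the polynomials of degree at most $b$. Hence $\kappa_b=k'$ for $b<m$, and $\kappa_b=k$ for $b\ge m$.

Since $m$ is even, the law of $(\pi,o)$ is invariant under $\pi\mapsto1-\pi$. Under $G^{\rm sym}$, the renaming sign is therefore independent of $o$ and the observed labels jointly. Averaging over it makes $z_1$ Gaussian given those labels, so $\kappa_n=\infty$ for $G^{\rm sym}$. Substituting these exponents into (2) gives all four formulas. The optimal move is shared, with $b=m$. ∎

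**Proof of Corollary 4.** For every $S$ we have $d^{k(S)/2}\le M_n(G)$. This is clear when $k(S)=1$. When $k(S)\ge2$, it follows from $\kappa_n\ge k$ and $n\le d$. Now bound the minimum in (2) by its second term, and use that $G$ and $G^{\rm sym}$ have the same local exponents. ∎

**Proof of Theorem 2.** Put $g_{cc'}=\langle f_{\phi,c},f_{\phi',c'}\rangle_\nu$. Every mixed moment of the diagonal entries is nonnegative, because
$$\mathbb E\prod_lg_{c_lc_l}=\Big\|\mathbb E_\phi\bigotimes_lf_{\phi,c_l}\Big\|^2 .$$
Also $\mathbb Eg_{cc'}^D=\langle\mathbb Ef_{\phi,c}^{\otimes D},\mathbb Ef_{\phi,c'}^{\otimes D}\rangle$. Cauchy–Schwarz therefore gives
$$\mathbb Eg_{cc'}^D\le\max_c\mathbb Eg_{cc}^D\le\mathbb E\Big(\sum_cg_{cc}\Big)^D=(C\lambda)^D.\tag{11}$$

The likelihood ratio is the orthogonal sum, over sets $I$ of inputs, of the terms
$$F_I=\mathbb E_\phi\prod_{(i,a)\in I}f_{\phi,y_{ia}}(x_{ia}).$$
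Hence $\mathrm{Adv}_D^2=\sum_{|I|\le D}\|F_I\|^2$. Renaming classes preserves the null law and the degree. So $(\mathrm{Adv}_D^{\rm blind})^2=\sum_{|I|\le D}\|\bar F_I\|^2$, where $\bar F_I$ is the average of $F_I$ over independent renamings at all clients.

*Upper bounds.* Each squared norm is an average of products of $|I|$ entries $g_{cc'}$. By Hölder's inequality and (11), it is at most $(C\lambda)^{|I|}$. This gives
$$\mathrm{Adv}_D^2\le(1+C\lambda)^{Nn}\le e^{CN/N_0}.$$
If $I$ contains exactly one input of some client, then $\bar F_I=0$, because $\sum_cf_{\phi,c}=0$. Since $Cn\lambda\le1$,
$$(\mathrm{Adv}_D^{\rm blind})^2\le\big((1+C\lambda)^n-Cn\lambda\big)^N\le\big(1+(Cn\lambda)^2\big)^N\le e^{C^2N/N_0^2}.$$

*Lower bounds.* If $I$ contains one input from each of $D$ clients, their labels are independent and uniform, so $\|F_I\|^2=\lambda^D$. There are $\binom NDn^D\ge(Nn/D)^D$ such sets. This gives the first lower bound.

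Next, let $I$ contain two inputs from each of $D/2$ clients. With probability at least $C^{-D/2}$, the labels agree within every pair. Conditional on such labels, the squared norm of $\bar F_I$ is
$$\mathbb E\Big(C^{-2}\sum_{c,c'}g_{cc'}^2\Big)^{D/2}\ge\mathbb E(\omega^2/C)^{D/2}.$$
Thus $\|\bar F_I\|^2\ge(\lambda/C)^D$. The number of these sets is
$$\binom N{D/2}\binom n2^{D/2}\ge\Big(\frac{Nn^2}{2D}\Big)^{D/2},$$
which gives the second lower bound. ∎
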